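# Optimal Rates for Conditional Random Coefficient Densities with Generic Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the density of random coefficients (RC) conditional on controls when regressions can be learned with squared error $n^{-2\varphi}$. Martin (2022) proved the squared $L_2$-rate $n^{-2\varphi\alpha/(\alpha+1+\gamma)}$, where $\alpha$ measures smoothness and $\gamma$ measures ill-posedness. We stratify the sample on the regressor before learning. Up to a logarithmic factor, this gives the rate $n^{-2\varphi\alpha/(\alpha+1/2+\varphi\gamma)}$ on the same smoothness class, without a link condition. The underlying risk bound is explicit for every distribution of the regressor. For risk averaged over the controls, an iterated estimator attains it under an overlap condition, however irregularly the regressor depends on the controls. For regression classes that contain the usual bump functions, the bound is minimax up to one logarithm. It is minimax up to constants for regressors with polynomial, exponential or Gaussian tails. With tail index $a$, the optimal exponent is $2\varphi\alpha/(\alpha+\max\{1/2+\varphi,\,a\varphi\})$.

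## 1 Introduction

Individuals who share the same observed characteristics may still respond differently to a treatment. The model

$$Y=B_0+B_1W$$

describes this through a random vector $B=(B_0,B_1)$. If $B$ and $W$ are independent given controls $X$, the density of $B$ given $X=x$ measures the heterogeneity that the controls leave unexplained. Estimating it combines an inverse problem with a regression on $X$, which one would like to leave to a machine learning (ML) method.

Martin (2022) constructs such an estimator from $K$ Hermite functions. His Theorem 4.1 bounds its squared $L_2$-error at a fixed $x$ by

$$O_p\big(\tau_K^{-2}K\,n^{-2\varphi}+K^{-\alpha}\big).\tag{1.1}$$

Here $n^{-2\varphi}$ is the squared error of the learner, $K^{-\alpha}$ is the squared approximation error, and $\tau_K$ is the smallest eigenvalue of a sieve Gram matrix. If $\tau_K\asymp K^{-\gamma/2}$, the resulting rate is $n^{-2\varphi\alpha/(\alpha+1+\gamma)}$. Martin remarks that the rate is not sharp.

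This paper determines the optimal rate. We divide the range of $\arctan W$ into $\sqrt K$ intervals of equal length, with probabilities $p_j$, and run the learner separately in each. The bound (1.1) is replaced by

$$\sum_{j=1}^{\sqrt K}(np_j)^{-2\varphi}+K^{-\alpha}.\tag{1.2}$$

No ill-conditioned matrix is applied to the output of the learner. Ill-posedness enters through smaller sample sizes, and is therefore raised to the power $2\varphi\le1$.

There are three main results.

1. The bound (1.2) holds under a high-level condition on the learner of the kind used by Martin (Theorem 4.2). Under his eigenvalue condition it reduces the term $1+\gamma$ in the exponent to $1/2+\varphi\gamma$, which is at most half as large (Proposition 4.3).
2. For risk averaged over $X$, the bound (1.2) holds for any regression method with a standard oracle inequality (Theorem 4.4). The law of $W$ given $X$ need only satisfy overlap. It is never estimated, and its complexity does not affect $\varphi$.
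3. No estimator improves on the optimized bound (1.2) by more than a logarithm, whatever the law of $W$. For the usual tail classes, none improves on it by more than a constant (Theorem 5.1).

**Related literature.** The closest work is Martin (2022), which builds on the Hermite sieve of Breunig (2021). In Breunig's model the controls shift the coefficients additively.

Without controls, Fourier and Radon inversion estimators are due to Beran, Feuerverger and Hall (1996) and Hoderlein, Klemelä and Mammen (2010). Holzmann and Meister (2020) obtain optimal pointwise rates for regressors with polynomial tails and show that the tails affect the rate. The polar coordinates used below come from this literature. Regressors with limited variation are treated by Hohmann and Holzmann (2016), Gaillac and Gautier (2022) and Cholaquidis (2026), who also partitions the set of directions. These optimality results do not involve conditioning on controls.

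Several tools are borrowed. The iteration in Section 3.2 is modeled on reconstruction algorithms for irregular sampling (Gröchenig, 1992). The lower bound uses the parabolic decomposition into wedges and tubes familiar from Córdoba (1977) and Candès and Donoho (2002), together with a volume argument of Gluskin (1989).

Section 2 sets up the model and Section 3 defines the estimators. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Model Setup and Identification

We observe $n$ independent copies of $(Y,W,X)$, where $W$ is scalar and $Y=B_0+B_1W$.

**Assumption 1.** $B$ and $W$ are independent given $X$, and $B$ has a conditional density $f(\cdot|x)$.

Write $\mathcal Fg(\xi)=\int e^{i\xi'b}g(b)\,db$ and $\phi(\cdot|x)=\mathcal Ff(\cdot|x)$. Put

$$e_\theta=(\cos\theta,\sin\theta)',\qquad \Theta=\arctan W,\qquad U=Y/\sqrt{1+W^2}.$$

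Then $U=B'e_\Theta$, and Assumption 1 gives

$$\mathbf E[e^{irU}\mid X=x,\Theta=\theta]=\phi(re_\theta|x).\tag{2.1}$$

This identifies $f(\cdot|x)$ when $W$ has full conditional support (Martin, 2022, Lemma 2.1).

Let $\mu$ be the law of $\Theta$ and fix $L\ge1$. We say that *overlap* holds if $(X,\Theta)$ has a density $\kappa$ with respect to $P_X\otimes\mu$ with $1/L\le\kappa\le L$.

The norm of $L_2(\mathbb R^2)$ is $\|\cdot\|$. For a probability measure $\sigma$ on the space of controls, the loss is

$$\|\hat f-f\|_\sigma^2=\int\|\hat f(\cdot|x)-f(\cdot|x)\|^2\,d\sigma(x).$$

A point mass $\sigma$ gives the loss in (1.1), and $\sigma=P_X$ gives its population average.

## 3 Estimation of Conditional Random Coefficient Densities

### 3.1 A Stratified Two-Stage Approach

Fix an integer $\ell\ge1$ and two powers of four, $G\le M$. The numbers $\ell$ and $G$ are constants. The tuning parameter $M$ corresponds to $\sqrt K$.

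**Angular partition.** For $j=1,\dots,M$, define the *strata* and their probabilities by

$$\theta_j=-\pi/2+(j-1)\pi/M,\qquad I_j=[\theta_j,\theta_j+\pi/M),\qquad p_j=\mu(I_j).$$

Divide the strata into *blocks* of $G$ consecutive strata. Let $v(\theta)\in[0,1)$ be the relative position of $\theta$ in its block, and let $\mathbf v(\theta)=(1,v(\theta),\dots,v(\theta)^{\ell-1})'$.

Call a $G\times\ell$ matrix $A$, with rows indexed by the strata of a block, *admissible* if $|A_{jl}-v(\theta_j)^l|\le\ell/G$ for all $j$ and $0\le l<\ell$. As $G\to\infty$, the matrix $G^{-1}A'A$ converges to the positive definite Hilbert matrix, uniformly over admissible $A$. We take $G$ so large that

$$\lambda_{\min}(A'A)\ge c_\ell G\quad\text{for all admissible }A,\tag{3.1}$$

where $c_\ell>0$ depends only on $\ell$. Write $A^+=(A'A)^{-1}A'$.

**Radial partition.** Let $\mathbb H=L_2([0,\infty),r\,dr)$. For a function $F$ on $\mathbb R^2$, let $F(\theta)$ denote the function $r\mapsto F(re_\theta)$.

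Divide $[0,\sqrt M)$ into $M$ equal intervals $J_k$ and put $\rho_k=\int_{J_k}r\,dr\le1$. Let $q_{kl}$, $0\le l<\ell$, be the real orthonormal polynomials of the probability measure $\rho_k^{-1}r\,dr$ on $J_k$, extended by zero. The orthogonal projection $S$ of $\mathbb H$ onto their span satisfies

$$Sh=\sum_{k,l}h_{kl}q_{kl},\qquad h_{kl}=\rho_k^{-1}\int_{J_k}h\,q_{kl}\,r\,dr,\qquad\|Sh\|_{\mathbb H}^2=\sum_{k,l}\rho_k|h_{kl}|^2.\tag{3.2}$$

**Outcomes for the learner.** Define

$$T_{kl}=\rho_k^{-1}\int_{J_k}e^{irU}q_{kl}(r)\,r\,dr.$$

By Cauchy–Schwarz, $|T_{kl}|\le1$. Let $\mathcal T$ consist of all $T_{kl}$ and all $v(\Theta)^l$ with $l<\ell$. For $T\in\mathcal T$, let $m_T(x,\theta)$ be its conditional mean given $X=x$ and $\Theta=\theta$. For $T_{kl}$ we use the version given by (2.1), namely the coefficient $\phi_{kl}(\theta|x)$ of $\phi(\theta|x)$ in (3.2).

In stratum $j$ the learner estimates

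$$\Pi_j[T](x)=\int m_T(x,\theta)\,d\mu_{j,x}(\theta),\qquad T\in\mathcal T,\tag{3.3}$$

for some probability measure $\mu_{j,x}$ on $I_j$. A plain regression of $T$ on $X$ corresponds to the law of $\Theta$ given $X=x$ and $\Theta\in I_j$. Regressing on $(X,W)$ and averaging over $W$, as Martin does, corresponds to $\mu(\cdot|I_j)$. The procedure does not need to know $\mu_{j,x}$.

**Estimation Procedure**

*Step 1.* In each stratum, compute ML-estimates $\hat\Pi_j[T](x)$ for $T\in\mathcal T$, treating real and imaginary parts separately.

*Step 2.* Set $\hat y_j=\sum_{k,l}\hat\Pi_j[T_{kl}](x)\,q_{kl}$. In each block, clip the entries of $(\hat\Pi_j[v^l](x))_{j,l}$ to obtain an admissible matrix $\hat A$.

*Step 3.* In each block, set $\hat\phi(\theta|x)=\mathbf v(\theta)'\hat A^+\hat y$, where $\hat y$ collects the $\hat y_j$ of that block.

*Step 4.* Extend $\hat\phi$ to the plane by $\hat\phi(-\xi|x)=\overline{\hat\phi(\xi|x)}$, and set $\hat f(\cdot|x)=\mathcal F^{-1}\hat\phi(\cdot|x)$.

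The procedure uses $O(M^2)=O(K)$ regressions. Neither $Y$ nor $W$ is demeaned.

### 3.2 Correcting for the Dependence of the Regressor on the Controls

In a plain regression, the target (3.3) inherits the irregularity of $x\mapsto\mu_{j,x}$. The next estimator avoids this. It uses a preliminary fit to move every observation to the left endpoint of its stratum.

Let $A_0$ be the admissible matrix with rows $\mathbf v(\theta_j)'$. For $y_1,\dots,y_M\in\mathbb H$, define $(\mathcal Jy)(\theta)=\mathbf v(\theta)'A_0^+y$ block by block. Let $[z]_2$ be the projection of $z\in\mathbb C$ onto the disc of radius 2.

Take $R=\lfloor\log_2(n+1)\rfloor$ disjoint folds of sizes $n_i=2^{i-1}$. Start from $\hat y^{0}=0$ and $\hat\phi^{0}=0$. For $i=1,\dots,R$, perform two steps.

*Step 1.* For all $j,k,l$, use the observations of fold $i$ in stratum $j$ to regress

$$T_{kl}-\big[\hat\phi^{\,i-1}_{kl}(\Theta|X)-\hat\phi^{\,i-1}_{kl}(\theta_j|X)\big]_2\tag{3.4}$$

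on $X$. Call the fit $\hat y^{\,i}_{jkl}(x)$.

*Step 2.* Set $\hat y^{\,i}_j(x)=\sum_{k,l}\hat y^{\,i}_{jkl}(x)q_{kl}$ and $\hat\phi^{\,i}(\cdot|x)=\mathcal J\hat y^{\,i}(x)$.

The estimator $\hat f^{\rm it}$ is obtained from $\hat\phi^{R}$ as in Step 4 of Section 3.1.

## 4 Asymptotic Analysis

Let $\mathcal B_D$ be the span of the products of Hermite functions of degree less than $D$ in each variable. Its dimension is $K=D^2$. Let $P_D$ be the orthogonal projection onto it.

**Assumption 2.** For every $x$ there is $\beta\in\mathbb R^2$ with $|\beta|\le L$ such that $g=f(\cdot+\beta|x)$ satisfies $\|g-P_Dg\|\le LD^{-\alpha}$ for all $D\ge1$.

This is the approximation condition in Martin's Assumption 2(iii), with squared error of order $K^{-\alpha}$. The shift $\beta$ accommodates his demeaning. The coefficients may be unbounded.

Throughout, $0<\varphi\le1/2$ and $\ell>2\alpha$. Define

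$$V_n(M)=\sum_{j=1}^M(np_j)^{-2\varphi},\qquad r_n=\min_{M\in\{1,4,16,\dots\}}\big\{M^{-2\alpha}+V_n(M)\big\},$$

with $V_n(M)=\infty$ if some $p_j=0$. Then $r_n\to0$ exactly when $W$ has full support.

Constants $c,C$ may depend on $\alpha,\varphi,L,\ell,G$ and the constants in the assumptions. They never depend on $n$ or $M$. They depend on the law of $W$ only where a tail or eigenvalue condition is imposed.

**Assumption 3.** There are probability measures $\mu_{j,x}$ on $I_j$, possibly data dependent but common to all $T$, such that for all $j$ and $T\in\mathcal T$,

$$\mathbf E\int\big|\hat\Pi_j[T](x)-\Pi_j[T](x)\big|^2d\sigma(x)\le C_1(np_j)^{-2\varphi}.$$

This asks the learner to reach its rate on a bounded outcome with about $np_j$ observations. It is the counterpart of Martin's Assumption 3(i), stated in mean square and with a uniform constant. The two conditions concern different regressions, so neither formally implies the other.

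For primitive conditions, let $\mathcal C^s$ be the Hölder ball of order $s$ on $[0,1]^d$. It consists of the functions whose derivatives of order less than $s$ are bounded by 2, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 2.

**Lemma 4.1.** *Let Assumption 1 and overlap hold, with $X$ uniform on $[0,1]^d$. Suppose that the real and imaginary parts of $\phi(\xi|\cdot)$ lie in $\mathcal C^s$ for all $\xi$. If $s>1$, suppose also that $\kappa(\cdot,\theta)/L\in\mathcal C^s$ for all $\theta$. Then local polynomial regression satisfies Assumption 3 for every $\sigma$, with $\varphi=s/(2s+d)$.*

The first main result follows.

**Theorem 4.2.** *Let Assumptions 1–3 hold with $\alpha>1/2$. Then*

$$\mathbf E\|\hat f-f\|_\sigma^2\le C\Big\{M^{-2\alpha}+\sum_{j=1}^M(np_j)^{-2\varphi}\Big\}.\tag{4.1}$$

*The same holds for every $\alpha>0$ if the $\mu_{j,x}$ have Lebesgue densities bounded by $LM$.*

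The best choice of $M$ gives risk at most $Cr_n$. If the minimizer in $r_n$ is smaller than $G$, then $r_n\ge G^{-2\alpha}$ and the zero estimator already has this risk.

To compare (4.1) with (1.1), recall that Martin's eigenvalue is

$$\tau_K=\min\Big\{\mathbf E\int|\mathcal Fg(t,tW)|^2d\nu(t):\ g\in\mathcal B_D,\ \|g\|=1\Big\},\qquad K=D^2,$$

where $\nu$ is a probability measure chosen by the researcher.

**Proposition 4.3.** *(i) For every $\nu$, every law of $W$, all $M\ge4$ and all integers $m\ge1$,*

$$\tau_{(4m)^2}\le12\pi\Big(\min_jp_j+4e^{-2\pi m/M}\Big).$$

*(ii) If $\tau_K\ge cK^{-\gamma/2}$ for some $\gamma>0$, then $\min_jp_j\ge c'(M\log M)^{-\gamma}$ for large $M$, and for $n\ge2$,*

$$r_n\le C\Big(\frac{(\log n)^\gamma}{n}\Big)^{\frac{2\varphi\alpha}{\alpha+1/2+\varphi\gamma}}.$$

*(iii) If $\nu$ is log-normal, then $\tau_K$ decays faster than every power of $K$.*

By (ii), the exponent improves strictly on Martin's for all $\alpha$, $\gamma$ and $\varphi$. By (iii), the bound (1.1) is slower than every power of $n$ for the log-normal weight that he uses.

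Martin also imposes a link condition, which ties the approximation error of $f$ to $\tau_K$. It is not needed here. It does shrink the class of densities, so for very rapidly decaying $\tau_K$ the bound (1.1) on that smaller class may lie below $r_n$. All optimality statements in this paper refer to the class without the link condition.

The second main result replaces Assumption 3 by conditions that keep the coefficients, the regressor and the learner apart. Let $\mathcal G$ be a convex, symmetric class of real functions of $x$ that are bounded by 2, and let it be closed under pointwise limits.

**Assumption 4.**

(i) For every $\xi$, the real and imaginary parts of $\phi(\xi|\cdot)$ lie in $\mathcal G$.

(ii) Overlap holds.

(iii) Consider any regression with $N\ge0$ i.i.d. observations, outcomes in $[-3,3]$, regression function $m$, and a covariate density in $[1/L,L]$ with respect to $P_X$. The learner's fit $\hat m$ satisfies, for all $g\in\mathcal G$,

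$$\mathbf E\|\hat m-g\|^2_{L_2(P_X)}\le C_2\big\{(1+N)^{-2\varphi}+\|m-g\|^2_{L_2(P_X)}\big\}.$$

**Remark 4.1.** Part (iii) is an ordinary oracle inequality, and its leading constant is arbitrary. A learner satisfying it exists whenever $\mathcal G$ has $\epsilon$-nets in $L_2(P_X)$ of log-cardinality $O(\epsilon^{2-1/\varphi})$.

Indeed, for bounded outcomes, least squares over a finite set $\mathcal N$ of uniformly bounded functions satisfies

$$\mathbf E\|\hat m-m\|^2\le2\min_{g\in\mathcal N}\|g-m\|^2+C(1+\log|\mathcal N|)/N$$

in the $L_2$-norm of the covariate law (Györfi et al., 2002, Theorem 7.1). It suffices to take $\epsilon=N^{-\varphi}$. This covers $\mathcal C^s$ with $\varphi=s/(2s+d)$, and additive Hölder classes with $\varphi=s/(2s+1)$.

**Theorem 4.4.** *Let Assumptions 1, 2 and 4 hold with $\alpha>1/2$, and let $G$ be large enough in terms of $\ell$ and $C_2$. Then $\hat f^{\rm it}$ satisfies (4.1) with $\sigma=P_X$.*

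The rate $r_n$ can be evaluated under either of two conditions on the density of $W$, each with a parameter $a>0$:

- **(P)** $c(1+|w|)^{-1-a}\le f_W(w)\le C(1+|w|)^{-1-a}$;
- **(E)** $c\exp(-C|w|^a)\le f_W(w)\le C\exp(-c|w|^a)$.

**Corollary 4.5.** *Under (P), as $n\to\infty$,*

$$r_n\asymp\begin{cases}n^{-2\varphi\alpha/(\alpha+1/2+\varphi)},&a<1+1/(2\varphi),\\[2pt](n^{-2\varphi}\log n)^{\alpha/(\alpha+1/2+\varphi)},&a=1+1/(2\varphi),\\[2pt]n^{-2\varphi\alpha/(\alpha+a\varphi)},&a>1+1/(2\varphi).\end{cases}$$

*Under (E), $r_n\asymp(\log n)^{-2\alpha/a}$.*

The tails of $W$ thus leave the exponent unchanged until $a$ exceeds $1+1/(2\varphi)$. This threshold rises as the regression on the controls becomes harder.

Under (P) we have $p_1\asymp M^{-a}$, so Proposition 4.3(ii) forces $\gamma\ge a$ for every $\nu$. For example, take $\alpha=2$, $\varphi=1/4$ and $a=4$. Martin's polynomial rate is then at best $n^{-1/7}$, whereas $r_n\asymp n^{-1/3}$.

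Both overlap and (P) hold if $W=g(X)+h(X)V$, where $V$ is independent of $X$ and satisfies (P), and $g$, $h$ and $1/h$ are bounded. Theorem 4.4 requires nothing more of $g$ and $h$ than measurability.

## 5 Lower Bounds

A lower bound requires that $\mathcal G$ cannot be learned faster than $n^{-2\varphi}$. We use the usual condition in terms of bump functions.

**Assumption 5.** For each $\epsilon\in(0,1]$ there are finitely many functions $\psi_{\epsilon,i}$ with disjoint supports such that

$$|\psi_{\epsilon,i}|\le\epsilon,\qquad\int\psi_{\epsilon,i}^2\,dP_X\le C_3\epsilon^{1/\varphi},\qquad\sum_i\int\psi_{\epsilon,i}^2\,d\sigma\ge\epsilon^2/C_3,$$

and $\mathcal G$ contains $c_0+\sum_ic_i\psi_{\epsilon,i}$ whenever all coefficients lie in $[-1,1]$.

This holds for $\mathcal G=\mathcal C^s$, uniform $X$ and $\varphi=s/(2s+d)$, both for $\sigma=P_X$ and for a point mass at $x_0\in[0,1]^d$. To see this, take a smooth $\chi$ with values in $[0,1]$, supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. Use the functions $\epsilon\chi((x-x_0)/h-i)$, $i\in\mathbb Z^d$, with $h=C\epsilon^{1/s}$ and $C$ large.

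Fix $P_X$ and the law of $W$. Let $\mathcal P$ be the set of models that satisfy Assumptions 1, 2 and 4(i) and in which $W$ is independent of $(B,X)$.

**Theorem 5.1.** *Let $\alpha>1/2$ and let Assumption 5 hold. There is $c>0$ such that, for every law of $W$ and every $n$,*

$$\inf_{\tilde f}\ \sup_{P\in\mathcal P}\ P\Big(\|\tilde f-f\|_\sigma^2\ge\frac{c\,r_n}{\log(e+1/r_n)}\Big)\ge c,$$

*where the infimum is over all estimators. Under (P) or (E), the statement holds without the logarithm.*

Every model in $\mathcal P$ has $\kappa\equiv1$. Corollary 4.5 therefore gives the exact order of the minimax risk in two settings:

- the Hölder model of Lemma 4.1, with the loss at a fixed point $x_0$;
- the model of Theorem 4.4, for every class $\mathcal G$ that satisfies Assumptions 4(iii) and 5.

In the second setting, an unknown and arbitrarily irregular dependence of $W$ on $X$ costs only a constant relative to random assignment. For Gaussian $W$, the optimal rate is $(\log n)^{-\alpha}$ for every $\varphi$.

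## 6 Conclusion

Stratifying on the regressor turns a regression rate $n^{-2\varphi}$ into the rate $r_n$ for the conditional RC-density. This rate is optimal for the standard tail classes and within one logarithm of optimal for all other regressor distributions. Whether that logarithm can always be removed is left open. The choice of $M$ uses $\alpha$, $\varphi$ and the law of $W$, and a data-driven choice is not studied here.

## A Proof of Theorems

### A.1 Upper bounds

Given probability measures $\mu_j$ on $I_j$, the matrix $A_{jl}=\int v^l\,d\mu_j$ of each block is admissible. For an $\mathbb H$-valued function $F$ of $\theta$, define

$$(\mathcal IF)(\theta)=\mathbf v(\theta)'A^+\Big(\int F\,d\mu_j\Big)_j\ \text{ on each block},\qquad|F|_*^2=\frac1M\sum_{\text{blocks}}\ \sup_{\theta\in\text{block}}\|F(\theta)\|_{\mathbb H}^2.$$

The operator $\mathcal I$ reproduces functions that are polynomials of degree less than $\ell$ on each block. By (3.1), $|\mathcal IF|_*\le C|F|_*$. Also $\int\|F(\theta)\|_{\mathbb H}^2d\theta\le\pi G|F|_*^2$. Integrals in $\theta$ run over $[-\pi/2,\pi/2)$.

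**Lemma A.1.** *Let a density satisfy the condition of Assumption 2 with $\alpha>1/2$, and let $\phi$ be its Fourier transform. Uniformly in the $\mu_j$,*

$$\sup_\theta\|\phi(\theta)\|_{\mathbb H}\le C,\qquad|\phi-\mathcal I\phi|_*\le CM^{-\alpha},\qquad\int\|\phi(\theta)-S\phi(\theta)\|^2_{\mathbb H}\,d\theta\le CM^{-2\alpha}.$$

*The third bound holds for all $\alpha>0$. If the $\mu_j$ have densities bounded by $LM$, then $\int\|\phi-\mathcal I\phi\|_{\mathbb H}^2d\theta\le CM^{-2\alpha}$ for all $\alpha>0$.*

*Proof.* Let $g$ and $\beta$ be as in Assumption 2. For $D=1,2,4,\dots$ put

$$F_D=e^{i\beta'\xi}\,\mathcal F(P_D-P_{D/2})g,\qquad P_{1/2}=0.$$

Then $\phi=\sum_DF_D$ in $L_2$ and $\|F_D\|\le CD^{-\alpha}$. For $D=1$ this uses that $g$ is a density.

The space $\mathcal B_D$ is invariant under $\mathcal F$. By the Hermite recurrences, multiplication by a coordinate and partial differentiation map $\mathcal B_D$ into $\mathcal B_{D+1}$ with norm at most $\sqrt{2D}$. Since $\partial_\theta=\xi_0\partial_1-\xi_1\partial_0$ and $|\beta|\le L$, it follows that

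$$\|\partial_\theta^kF_D\|\le CD^{k-\alpha}\quad(k\le\ell),\qquad\|\partial_r^\ell F_D\|+\||\xi|^\ell F_D\|\le CD^{\ell/2-\alpha}.\tag{A.1}$$

*First bound.* On any interval $I$, a smooth $F$ satisfies

$$\sup_I\|F\|_{\mathbb H}^2\le|I|^{-1}\int_I\|F\|_{\mathbb H}^2+2\int_I\|F\|_{\mathbb H}\|\partial_\theta F\|_{\mathbb H}.\tag{A.2}$$

On the whole angular range this gives $\sup_\theta\|F_D(\theta)\|_{\mathbb H}\le CD^{1/2-\alpha}$. Hence $\sum_DF_D(\theta)$ converges in $\mathbb H$, uniformly in $\theta$.

The sum equals $\phi(\theta)$ for almost every $\theta$. Both are continuous in $\theta$ with values in $L_2([0,r_0],r\,dr)$ for each finite $r_0$. They therefore agree for every $\theta$, which proves the first bound.

*Second bound.* For $D>M$, applying (A.2) to each block gives

$$|F_D-\mathcal IF_D|_*\le C|F_D|_*\le C(D/M)^{1/2}D^{-\alpha}.$$

For $D\le M$, subtract on each block $I$ a Taylor polynomial of degree $\ell-1$, which $\mathcal I$ reproduces. The squared norm of the remainder is at most $|I|^{2\ell-1}\int_I\|\partial_\theta^\ell F_D\|_{\mathbb H}^2$. Thus

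$$|F_D-\mathcal IF_D|_*\le C(D/M)^\ell D^{-\alpha}.$$

Summing over dyadic $D$ gives $CM^{-\alpha}$, since $1/2<\alpha<\ell$.

If the $\mu_j$ have densities bounded by $LM$, Jensen's inequality gives $\|\int F\,d\mu_j\|_{\mathbb H}^2\le LM\int_{I_j}\|F\|_{\mathbb H}^2$. Then $\mathcal I$ is bounded on $L_2(d\theta;\mathbb H)$. In that norm the factor $(D/M)^{1/2}$ is absent, and every $\alpha>0$ is allowed.

*Third bound.* On $J_k$, expand $F_D$ in $r$ about the right endpoint. Since the weight $r$ is increasing, the remainder $\mathcal R$ satisfies

$$r|\mathcal R(r)|^2\le|J_k|^{2\ell-1}\int_{J_k}|\partial_r^\ell F_D(te_\theta)|^2\,t\,dt,\qquad|J_k|=M^{-1/2}.$$

On $r\ge\sqrt M$, use $|F_D|\le M^{-\ell/2}r^\ell|F_D|$. By (A.1), the $L_2$-norm of $F_D-SF_D$ is then at most $C\min\{1,(D/M)^{\ell/2}\}D^{-\alpha}$. These terms sum to at most $CM^{-\alpha}$, because $\ell>2\alpha$. ∎

**Proof of Theorem 4.2.** Fix $x$ and the sample, and define $\mathcal I$ with $\mu_j=\mu_{j,x}$. By (3.2) and (3.3),

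$$y_j:=\sum_{k,l}\Pi_j[T_{kl}]q_{kl}=S\int\phi\,d\mu_j.$$

Hence $\mathbf v'A^+y=S\mathcal I\phi$. Since $|\phi|\le1$, we also have $\|y_j\|_{\mathbb H}^2\le M/2$. Decompose

$$\hat\phi-\phi=\mathbf v'(\hat A^+\hat y-A^+y)+S(\mathcal I\phi-\phi)+(S\phi-\phi).\tag{A.3}$$

The admissible matrices form a compact convex set on which $A\mapsto A^+$ is smooth, and hence Lipschitz. On each block, the squared $\mathbb H$-norm of the first term is therefore at most

$$C\sum_{j\in\text{block}}\Big\{\|\hat y_j-y_j\|_{\mathbb H}^2+M\sum_l|\hat A_{jl}-A_{jl}|^2\Big\}.$$

Clipping does not increase the errors in $A$, and a block has length $\pi G/M$. Plancherel's theorem, (3.2) and Lemma A.1 now give

$$\|\hat f(\cdot|x)-f(\cdot|x)\|^2\le C\Big\{M^{-2\alpha}+\frac1M\sum_{j,k,l}\big|(\hat\Pi_j-\Pi_j)[T_{kl}]\big|^2+\sum_{j,l}\big|(\hat\Pi_j-\Pi_j)[v^l]\big|^2\Big\}.$$

The index $k$ takes $M$ values. Integrate over $x$, take expectations and apply Assumption 3. ∎

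**Proof of Theorem 4.4.** We may assume that all $p_j>0$. Let $\mathcal I_0$ be the operator $\mathcal I$ for point masses at the $\theta_j$. Put $y_j(x)=S\phi(\theta_j|x)$, so that $\mathcal Jy=S\mathcal I_0\phi$. Define

$$\mathcal E_i=\frac1M\sum_j\mathbf E\int\|\hat y_j^{\,i}(x)-y_j(x)\|_{\mathbb H}^2\,dP_X(x).$$

Lemma A.1 gives $\mathcal E_0\le C$.

The coefficient $y_{jkl}=\phi_{kl}(\theta_j|\cdot)$ is an integral of the functions $\phi(re_{\theta_j}|\cdot)$ against a real signed measure of total variation at most one. The integrand is continuous in $r$. Approximating by Riemann sums shows that the real and imaginary parts of $y_{jkl}$ lie in $\mathcal G$.

Condition on the folds before $i$. Let $m_{jkl}$ be the regression function of (3.4) in stratum $j$, and put $\Delta=S\phi-\hat\phi^{\,i-1}$. The difference $\phi_{kl}(\theta|x)-\phi_{kl}(\theta_j|x)$ lies in the disc of radius 2, so clipping its estimate can only reduce the error. Jensen's inequality and (3.2) give

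$$\sum_{k,l}\rho_k|m_{jkl}(x)-y_{jkl}(x)|^2\le\sup_{\theta\in I_j}\|\Delta(\theta|x)-\Delta(\theta_j|x)\|_{\mathbb H}^2.\tag{A.4}$$

This holds whatever the conditional law of $\Theta$ in the stratum.

Now write $\Delta=S(\phi-\mathcal I_0\phi)+\mathcal Jz$ with $z=y-\hat y^{\,i-1}$. By Lemma A.1, the first part contributes at most $CM^{-2\alpha}$ to the average of (A.4) over $j$. For the second part, $|\mathbf v(\theta)-\mathbf v(\theta_j)|\le\ell^{3/2}/G$ on $I_j$. Together with (3.1), this gives

$$\sum_j\sup_{\theta\in I_j}\|\mathcal Jz(\theta)-\mathcal Jz(\theta_j)\|_{\mathbb H}^2\le\frac{\ell^3}{c_\ell G^2}\sum_j\|z_j\|_{\mathbb H}^2.$$

The outcomes (3.4) are bounded by 3 in modulus. By overlap, the covariate density in each stratum lies in $[1/L,L]$. The number $N$ of observations of fold $i$ in stratum $j$ is binomial, so

$$\mathbf E(1+N)^{-2\varphi}\le\big(\mathbf E(1+N)^{-1}\big)^{2\varphi}\le(n_ip_j)^{-2\varphi}.$$

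Apply Assumption 4(iii) conditionally on $N$, with $g$ equal to the real or imaginary part of $y_{jkl}$. Summing with weights $\rho_k/M$ yields

$$\mathcal E_i\le C\{V_{n_i}(M)+M^{-2\alpha}\}+\frac{2C_2\ell^3}{c_\ell G^2}\,\mathcal E_{i-1}.$$

Choose $G$ so that the last coefficient is at most $1/4$. Since $2\varphi\le1$, we have $V_{n_i}(M)\le2^{R-i+2}V_n(M)$. Hence

$$\mathcal E_R\le C4^{-R}+C\sum_{i=1}^R4^{-(R-i)}\big\{2^{R-i+2}V_n(M)+M^{-2\alpha}\big\}\le C\{V_n(M)+M^{-2\alpha}\},$$

where we used $4^{-R}\le4n^{-2}\le4V_n(M)$. Finally, use (A.3) with $\mathcal I_0$ in place of $\mathcal I$ and with first term $\mathcal J(\hat y^R-y)$. By (3.1), that term contributes at most $C\mathcal E_R$ to the risk. ∎

**Proof of Lemma 4.1.** Fix $x$ and $j$, and put $N=np_j$. All fits are clipped to the unit disc, so we may assume $N\ge1$. Let $h=N^{-1/(2s+d)}$, and use the observations in stratum $j$ with $|X_i-x|_\infty\le h$. Their number $N'$ is binomial with mean of order $Nh^d=N^{2\varphi}=h^{-2s}$. The functions $m_T(\cdot,\theta)$ have uniformly bounded Hölder norms.

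For $s\le1$, use the local average, and let $\mu_{j,x}$ be the empirical law of the selected angles. If $N'=0$, use the fit zero and any $\mu_{j,x}$. Given all $(X_i,\Theta_i)$, the mean squared error is at most $C\{h^{2s}+(1+N')^{-1}\}$. Its expectation is at most $CN^{-2\varphi}$.

For $s>1$, let $\mu_{j,x}$ be the conditional law of $\Theta$ in the stratum. The regression function

$$\Pi_j[T](\cdot)=\int_{I_j}m_T(\cdot,\theta)\kappa(\cdot,\theta)\,d\mu(\theta)\Big/\int_{I_j}\kappa(\cdot,\theta)\,d\mu(\theta)$$

has bounded Hölder norm. Let $Q$ be its Taylor polynomial at $x$, and let $u_i$ be the vector of monomials of degree less than $s$ in $(X_i-x)/h$. With sums over the selected observations, put

$$\Gamma=(Nh^d)^{-1}\sum_iu_iu_i',\qquad z=(Nh^d)^{-1}\sum_iu_i\{T_i-Q(X_i)\}.$$

When $\Gamma$ is invertible, the error of the unclipped fit is the first entry of $\Gamma^{-1}z$. Overlap gives

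$$\lambda_{\min}(\mathbf E\Gamma)\ge c,\qquad\mathbf E|\Gamma-\mathbf E\Gamma|^2\le C/(Nh^d),\qquad\mathbf E|z|^2\le C\{h^{2s}+1/(Nh^d)\}.$$

By Chebyshev's inequality, the event $\lambda_{\min}(\Gamma)<c/2$ has probability at most $C/(Nh^d)$. The error is at most 2 on this event and at most $C|z|$ off it. ∎

**Proof of Proposition 4.3.** Since $\mathcal F/(2\pi)$ is unitary on $\mathcal B_D$,

$$\tau_{D^2}\|F\|^2\le4\pi^2\,\mathbf E\int|F(t,tW)|^2d\nu(t)\qquad\text{for all }F\in\mathcal B_D.\tag{A.5}$$

(i) Let $\bar\theta$ be the midpoint of $I_j$ and let $y=\pi/(2M)$. Consider the Dolph–Chebyshev window

$$Q(\theta)=\mathsf T_{2m}\big(\cos(\theta-\bar\theta)/\cos y\big),$$

where $\mathsf T_{2m}$ is the Chebyshev polynomial. It is a trigonometric polynomial of degree $m$ in $2\theta$, and $|Q|\le1$ outside $I_j$ modulo $\pi$.

Since $\operatorname{arcosh}(1/\cos y)\ge y$, we have $\|Q\|_\infty\ge\frac12e^{2my}$. Cauchy–Schwarz applied to its Fourier coefficients gives $\pi\|Q\|_\infty^2\le(2m+1)\int Q^2d\theta$.

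For $m\le k<2m$, the function $r^{2k}Q(\theta)$ is a homogeneous polynomial in $\xi$ of degree $2k$. Thus $F_k=r^{2k}e^{-r^2/2}Q(\theta)$ lies in $\mathcal B_{4m}$, and $\|F_k\|^2=(2k)!\int Q^2d\theta$. Apply (A.5), divide by $(2k)!$ and sum over $k$. Since $\sum_kr^{4k}e^{-r^2}/(2k)!\le1$, we obtain

$$m\,\tau_{(4m)^2}\int Q^2d\theta\le4\pi^2\,\mathbf EQ(\Theta)^2\le4\pi^2\big(p_j\|Q\|_\infty^2+1\big).$$

Combining the three inequalities proves (i).

(ii) Take $m=\lceil\gamma M\log M\rceil$ in (i). The exponential term is $O(M^{-2\pi\gamma})$ and is negligible against $m^{-\gamma}$. This gives the bound on $p_j$, and hence $V_n(M)\le Cn^{-2\varphi}M(M\log M)^{2\varphi\gamma}$. Now choose $M^{2\alpha+1+2\varphi\gamma}\asymp(n/(\log n)^\gamma)^{2\varphi}$.

(iii) Take $F=\xi_0^ke^{-|\xi|^2/2}$ with $k=D-1$. Then $\|F\|^2=\sqrt\pi\,\Gamma(k+1/2)\asymp(k/e)^k$. Moreover $|F(t,tw)|^2\le t^{2k}e^{-t^2}\le(k/e)^k$, and for $t^2\le k/2$ this bound improves by the factor $(\sqrt e/2)^k$. By (A.5),

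$$\tau_{D^2}\le C\,\nu\{t^2>k/2\}+C(\sqrt e/2)^k.$$

For log-normal $\nu$, both terms decay faster than every power of $k$. ∎

**Proof of Corollary 4.5.** Under (P), the density of $\Theta$ is of order $(\cos\theta)^{a-1}$. Therefore

$$p_j\asymp p_{M+1-j}\asymp M^{-a}j^{a-1}\quad(j\le M/2),\qquad V_n(M)\asymp n^{-2\varphi}M^{2a\varphi}\sum_{j\le M}j^{-2\varphi(a-1)}.\tag{A.6}$$

In the three cases, $n^{2\varphi}V_n(M)$ is of order $M^{1+2\varphi}$, $M^{1+2\varphi}\log M$ and $M^{2a\varphi}$ respectively. Balancing against $M^{-2\alpha}$ gives the rates.

Under (E), each stratum contains an interval of length $\pi/(2M)$ on which $|\tan\theta|\le M$. Hence $\min_jp_j\ge cM^{-1}e^{-CM^a}$. Taking $M$ of order a small multiple of $(\log n)^{1/a}$ gives $V_n(M)\le n^{-\varphi}$ for large $n$, and thus the upper bound on $r_n$.

Conversely, $p_1\le Ce^{-cM^a}$. So $V_n(M)\ge1$ once $M$ exceeds a large multiple of $(\log n)^{1/a}$, which gives the lower bound on $r_n$. ∎

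### A.2 Lower bounds

The first lemma is a standard fact about Hermite expansions. Write

$$[g]^2=\int(1+|b|)^{4\alpha}g^2\,db+\int|\xi|^{4\alpha}|\mathcal Fg|^2\,d\xi.$$

**Lemma A.2.** *For $\alpha\ge1/2$ and real $g$, we have $\|g-P_Dg\|\le CD^{-\alpha}[g]$.*

*Proof.* Let $\|g\|=1$, with Hermite coefficients $g_k$, $k\in\mathbb N_0^2$. Let $z\in\mathbb C^2$ have density $\pi^{-2}e^{-|z|^2}|\sum_kg_kz^k/\sqrt{k!}|^2$. Up to scaling, this is the squared modulus of the Gaussian-windowed Fourier transform of $g$ (the Bargmann transform; see Folland, 1989, Section 1.6).

By Plancherel's theorem, $\sqrt2\operatorname{Re}z$ has density $g^2$ convolved with $N(0,I/2)$. Likewise, $\sqrt2\operatorname{Im}z$ has density $(2\pi)^{-2}|\mathcal Fg|^2$ convolved with $N(0,I/2)$. Hence $\mathbf E|z|^{4\alpha}\le C[g]^2$.

For each coordinate, polar integration and Jensen's inequality give

$$\mathbf E|z_i|^{4\alpha}=\sum_kg_k^2\,\frac{\Gamma(k_i+1+2\alpha)}{k_i!}\ge\sum_kg_k^2(k_i+1)^{2\alpha}.$$

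Every coefficient omitted by $P_D$ has some $k_i\ge D$, and the claim follows. ∎

The second lemma is a version of Gluskin's (1989) volume argument.

**Lemma A.3.** *Let $\Lambda\subset\{0,\dots,D_1\}\times\{0,\dots,D_2\}$ have $N$ elements, with $1\le N\le D_1D_2$. For $\omega\in\mathbb R^\Lambda$, put*

$$Q_\omega(y)=\sum_{(k,m)\in\Lambda}\omega_{km}\cos(ky_1+my_2).$$

*There is a finite set $\Omega\subset[-1,1]^\Lambda$ with $\log|\Omega|\ge2N$ such that, for distinct $\omega,\omega'\in\Omega$,*

$$|\omega-\omega'|^2\ge cN,\qquad\|Q_\omega\|_\infty^2\le CN\log(eD_1D_2/N).$$

*The constants are absolute.*

*Proof.* By Bernstein's inequality, $\|Q_\omega\|_\infty$ is at most twice the maximum of $|Q_\omega|$ over a regular grid of $16D_1\times16D_2$ points on the torus. Let $N'=256D_1D_2$. Let $\mathcal C$ be the set of $\omega\in[-1,1]^\Lambda$ with $Q_\omega^2\le2N\log(2N'/N)$ on this grid.

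Šidák's (1967) inequality states that $P(|Z_i|\le c_i\text{ for all }i)\ge\prod_iP(|Z_i|\le c_i)$ for every centered Gaussian vector $Z$. For standard Gaussian $\omega$, each $Q_\omega(y)$ has variance at most $N$. Each grid constraint therefore fails with probability at most $N/N'$. Thus $\mathcal C$ has Gaussian measure, and hence volume, at least $e^{-N}(1-N/N')^{N'}\ge e^{-3N}$.

A ball of radius $c_0\sqrt N$ has volume at most $(c_0\sqrt{2\pi e})^N$, which is at most $e^{-5N}$ for small $c_0$. A maximal $c_0\sqrt N$-separated subset of $\mathcal C$ therefore has at least $e^{2N}$ points. ∎

Let $M=\lambda^2\ge16$ be a power of four. Divide $\{1,\dots,M\}$ into $\lambda$ *groups* of $\lambda$ consecutive indices.

**Proposition A.4.** *Let $\alpha>1/2$ and let Assumption 5 hold. For $g$ in a nonempty collection of groups, let $S_g$ be a nonempty subset of group $g$, and let $\delta_g=\max S_g-\min S_g+1$. Suppose that*

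$$0<\epsilon_g\le\min_{j\in S_g}(np_j)^{-\varphi},\qquad\sum_g|S_g|\,\epsilon_g^2\log\frac{e\delta_g}{|S_g|}\le M^{-2\alpha}.\tag{A.7}$$

*Then, with $\Delta=\sum_g|S_g|\epsilon_g^2$,*

$$\inf_{\tilde f}\sup_{P\in\mathcal P}P\big(\|\tilde f-f\|_\sigma^2\ge c\Delta\big)\ge c.$$

*Proof.* Note that (A.7) implies $\epsilon_g\le1$.

*Step 1: frequencies seen by a single stratum.* Fix $g$ and let $\vartheta_g=\theta_{\min S_g}$. For this group, write $(b_1,b_2)$ and $(\xi_1,\xi_2)$ for coordinates in the frame $e_{\vartheta_g},e_{\vartheta_g+\pi/2}$.

For $j\in S_g$, let $t_j$ be the tangent of the angle from $\vartheta_g$ to the midpoint of $I_j$. Since $\tan y\le4y/\pi$ on $[0,\pi/4]$, we have $0<t_j\le4\delta_g/M\le4/\lambda$. For each integer $k\in(\lambda,2\lambda]$, let $m$ be an integer nearest to $\lambda kt_j$. On the rectangle

$$|\xi_1-k|\le\tfrac1{10},\qquad|\lambda\xi_2-m|\le\tfrac1{10},\tag{A.8}$$

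we have $|\lambda\xi_2-\lambda t_j\xi_1|\le\frac1{10}+\frac12+\frac4{10}=1$. Hence $|\xi_2/\xi_1-t_j|\le1/M<\pi/(2M)$. The rectangle therefore lies in the sector $\{re_\theta:r>0,\ \theta\in I_j\}$.

The pairs $(k,m)$ form a set $\Lambda_g\subset[0,2\lambda]\times[0,8\delta_g]$ with $N_g=\lambda|S_g|$ elements. Over all groups, the rectangles and their reflections through the origin are pairwise disjoint. Let $\Omega_g$ be the set that Lemma A.3 provides for $\Lambda_g$.

*Step 2: perturbations.* Fix an even Schwartz probability density $\Psi$ on $\mathbb R$ whose Fourier transform $\hat\Psi$ is supported in $[-1/10,1/10]$. The normalized square of a suitable band-limited function will do. For $\omega\in\Omega_g$, define

$$h_g(b)=\lambda^{-1}\Psi(b_1)\Psi(b_2/\lambda),\qquad\zeta_{g,\omega}(b)=h_g(b)\,Q_\omega(b_1,b_2/\lambda).$$

Then $h_g$ is a probability density, and

$$\mathcal F\zeta_{g,\omega}(\xi)=\tfrac12\sum_\pm\sum_{(k,m)\in\Lambda_g}\omega_{km}\hat\Psi(\xi_1\mp k)\hat\Psi(\lambda\xi_2\mp m).\tag{A.9}$$

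The summands are supported in the rectangles (A.8) and their reflections. It follows that $\int\zeta_{g,\omega}=0$, that $|\mathcal F\zeta_{g,\omega}|\le1$, and that perturbations from different groups are orthogonal. By Plancherel's theorem and Lemma A.3, for $\omega\ne\omega'$,

$$\|\zeta_{g,\omega}\|^2\le C|S_g|,\qquad\|\zeta_{g,\omega}-\zeta_{g,\omega'}\|^2\ge c|S_g|,\qquad|\zeta_{g,\omega}|\le a_gh_g,\tag{A.10}$$

where $a_g^2=C\lambda|S_g|\log(e\delta_g/|S_g|)$.

For an array $\boldsymbol\omega=(\omega_{gi})$ with $\omega_{gi}\in\Omega_g$, put

$$Z_{\boldsymbol\omega}(b|x)=\sum_{g,i}\psi_{\epsilon_g,i}(x)\,\zeta_{g,\omega_{gi}}(b),\qquad H=\sum_g\epsilon_ga_gh_g.$$

For each $g$ the bumps have disjoint supports, so $|Z_{\boldsymbol\omega}(\cdot|x)|\le H$ for all $x$.

*Step 3: size of the envelope.* By (A.7), $\sum_g\epsilon_g^2a_g^2\le C\lambda M^{-2\alpha}$. There are at most $\lambda$ groups, so Cauchy–Schwarz gives $\int H\le C\lambda M^{-\alpha}\le C$.

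The angles $\vartheta_g$ lie in distinct cells of a partition of mesh $\pi/\lambda$. For $y\ge1$, at most $C\{1+\lambda y/(1+|b|)\}$ of them satisfy $|b'e_{\vartheta_g}|\le y$. Summing over dyadic $y$ and using the decay of $\Psi$ gives

$$\sum_gh_g(b)\le C\{\lambda^{-1}+(1+|b|)^{-1}\}.$$

Also $\int(1+|b|)^th_g\,db\le C_t\lambda^t$ for $t\ge0$. Using $H^2\le(\sum_g\epsilon_g^2a_g^2h_g)(\sum_gh_g)$, we obtain

$$\int(1+|b|)^{4\alpha}H^2\,db\le C\lambda^{4\alpha-1}\sum_g\epsilon_g^2a_g^2\le C.$$

The transform $\mathcal FH$ is supported in the unit disc, so $[H]\le C$.

The same spatial bound holds for $Z_{\boldsymbol\omega}(\cdot|x)$. Its transform is supported in $|\xi|\le3\lambda$, and its squared norm is at most $C\Delta\le C\lambda^{-4\alpha}$. Hence $[Z_{\boldsymbol\omega}(\cdot|x)]\le C$ as well.

*Step 4: the hypotheses.* Let $f_0$ be the standard normal density on $\mathbb R^2$, which lies in $\mathcal B_1$. Let $f_*$ be the density proportional to $(1+|b|^2)^{-\ell-1/2}$. Then $[f_*]<\infty$, and each one-dimensional projection of $f_*$ has density $c(1+u^2)^{-\ell}$. For a small constant $\eta>0$, define

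$$f_{\boldsymbol\omega}(\cdot|x)=\Big(1-\eta-\eta\int H\Big)f_0+\eta\{f_*+H+Z_{\boldsymbol\omega}(\cdot|x)\}.$$

This is a probability density, bounded below by $\eta f_*$. By Step 3 and Lemma A.2, it satisfies Assumption 2 with $\beta=0$ when $\eta$ is small.

At each $\xi$, at most one group contributes to $\mathcal FZ_{\boldsymbol\omega}$. The characteristic function therefore has the form $c_0+\sum_ic_i\psi_{\epsilon_g,i}(x)$, with coefficients of modulus at most one. Assumption 4(i) follows. Each $\boldsymbol\omega$ thus defines a model in $\mathcal P$.

*Step 5: information.* Let $\boldsymbol\omega$ and $\boldsymbol\omega'$ differ only in the entry $(g,i)$, and put $\zeta=\zeta_{g,\omega_{gi}}-\zeta_{g,\omega'_{gi}}$. Given $X=x$ and $\Theta=\theta$, both densities of $U$ are at least $c\eta(1+u^2)^{-\ell}$. Their difference has Fourier transform $r\mapsto\eta\,\psi_{\epsilon_g,i}(x)\mathcal F\zeta(re_\theta)$. By Plancherel's theorem, their $\chi^2$-divergence is at most

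$$C\eta\,\psi_{\epsilon_g,i}(x)^2\sum_{l=0}^\ell\int|\partial_r^l\mathcal F\zeta(re_\theta)|^2dr.$$

By Step 1, this vanishes unless $\theta\in I_j$ for some $j\in S_g$. For such $\theta$ we have $\lambda|\sin(\theta-\vartheta_g)|\le\pi$. By (A.9), the derivatives are then bounded by a constant and vanish for $|r|>3\lambda$. The sum of integrals is therefore at most $C\lambda$.

The Kullback–Leibler divergence between the laws of the two samples is consequently at most

$$C\eta\lambda\sum_{j\in S_g}np_j\int\psi_{\epsilon_g,i}^2\,dP_X\le C\eta\lambda\sum_{j\in S_g}np_j\,\epsilon_g^{1/\varphi}\le C\eta N_g.$$

Fix $\eta$ so small that this is at most $N_g$.

*Step 6: reduction to testing.* Give $\boldsymbol\omega$ the uniform prior. For an estimator $\tilde f$, let $\tilde{\boldsymbol\omega}$ minimize $\|\tilde f-f_{\boldsymbol\omega'}\|_\sigma$ over $\boldsymbol\omega'$. Then

$$\mathcal L:=\|f_{\tilde{\boldsymbol\omega}}-f_{\boldsymbol\omega}\|_\sigma^2\le4\|\tilde f-f_{\boldsymbol\omega}\|_\sigma^2.$$

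Fano's inequality, applied conditionally on all other entries, gives

$$P(\tilde\omega_{gi}\ne\omega_{gi})\ge1-\frac{N_g+\log2}{2N_g}\ge\frac14.$$

By orthogonality across groups and disjointness of the bumps,

$$\mathcal L=\eta^2\sum_{g,i}\|\zeta_{g,\tilde\omega_{gi}}-\zeta_{g,\omega_{gi}}\|^2\int\psi_{\epsilon_g,i}^2\,d\sigma.$$

Now (A.10) and Assumption 5 give $\mathbf E\mathcal L\ge c\Delta$ and $\mathcal L\le C\Delta$. Hence $P(\mathcal L\ge c\Delta/2)\ge c/(2C)$, which proves the claim. ∎

**Proof of Theorem 5.1.** Let $M=\lambda^2$ be the smallest power of four with $M\ge16$ and $V_n(M)\ge M^{-2\alpha}$. If $M>16$, then $r_n\le2(M/4)^{-2\alpha}$. If $M=16$, use $r_n\le2$. In both cases

$$r_n\le CM^{-2\alpha},\qquad\text{and hence}\qquad\log(e\lambda)\le C\log(e+1/r_n).\tag{A.11}$$

*Arbitrary law of $W$.* Put $u_j=\min\{1,(np_j)^{-\varphi}\}$, so that $\sum_ju_j^2\ge M^{-2\alpha}$. In each group, order these numbers as $u_{(1)}\ge\dots\ge u_{(\lambda)}$. Choose $k$ to maximize $ku_{(k)}^2$, and let $S_g$ index the $k$ largest.

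Since $u_{(i)}^2\le ku_{(k)}^2/i$ for all $i$, the sum of $u_j^2$ over the group is at most $\log(e\lambda)\,ku_{(k)}^2$. Therefore

$$\sum_g|S_g|\min_{j\in S_g}u_j^2\ge M^{-2\alpha}/\log(e\lambda).$$

Take $\epsilon_g=t\min_{j\in S_g}u_j$, with $t\le1$ chosen so that $\Delta=M^{-2\alpha}/\log(e\lambda)$. Since $\delta_g\le\lambda$, condition (A.7) holds. Proposition A.4 and (A.11) give the first claim.

*Condition (P).* We take each $S_g$ to be an interval, so the logarithms in (A.7) equal one. If $2\varphi(a-1)>1$, use only $S_1=\{1\}$. Otherwise use the whole groups $g=2,\dots,\lambda/2$, on which $p_j\asymp M^{-a}(g\lambda)^{a-1}$. In either case, including the boundary case, (A.6) gives

$$\sum_g|S_g|\min_{j\in S_g}(np_j)^{-2\varphi}\ge cV_n(M)\ge cM^{-2\alpha}.$$

Scaling the $\epsilon_g$ as before gives (A.7) with $\Delta\asymp M^{-2\alpha}$. By (A.11), $\Delta\ge cr_n$.

*Condition (E).* Choose instead a power of four $M\ge16$ of order $(\log(en))^{1/a}$ with $np_1\le1$. Use only $S_1=\{1\}$, with $\epsilon_1=M^{-\alpha}$. Then (A.7) holds, and $\Delta=M^{-2\alpha}\ge cr_n$ by Corollary 4.5. ∎
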